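# Overcomplete Dictionary Update in Polynomial Time near the Counting Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dictionary update is the problem of recovering a dictionary and the non-zero coefficients from training data when the sparsity pattern is given. For a square dictionary, the problem becomes linear on passing to the inverse. An overcomplete dictionary has no left inverse, but we show that it can still be recovered exactly in polynomial time. For Bernoulli–Gaussian coefficients with $l$ atoms in $\mathbb R^m$ and average sparsity $k$, the number of samples must reach a counting bound of roughly $lm/(m-k)$. We give an algorithm that works for every $1\le k\le m-1$ and needs neither incoherence nor an initial guess. For nearly tight frames in general position with $l/m$ bounded away from one, it attains the counting bound up to three logarithmic factors. The condition number enters only through one of these logarithms. A second algorithm handles arbitrary dictionaries, arbitrary support distributions and small noise. Whenever $n_0$ samples determine the dictionary, it recovers the dictionary from $\tilde O(n_0l^2m^3)$ samples, whatever the conditioning.

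## I. Introduction

Sparse representations underlie many methods for denoising, in-painting and source separation, and they work best when the dictionary is adapted to the data. Given samples $Y\in\mathbb R^{m\times n}$, dictionary learning seeks $D\in\mathbb R^{m\times l}$ and a sparse $X$ with $Y=DX$. Most applications use overcomplete dictionaries, with $l>m$.

Practical methods alternate between estimating the sparsity pattern of $X$ and updating the dictionary for that pattern. The update is itself a nonconvex bilinear problem. MOD [2], K-SVD [3] and SimCO [4] treat it by local descent, which can stall at singular points [4]. Yu, Dai, Cvetković and Zhu [1] observed that for a square dictionary the problem is linear in $D^{-1}$. They derived necessary conditions for unique recovery and found numerically that $O(m)$ samples suffice. For $l>m$, their BLOTLESS algorithm cycles through blocks of atoms, and no recovery guarantee is given.

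For the overcomplete problem, Sitharam, Tarifi and Wang [5] studied local uniqueness through rigidity theory, and listed the sample size needed for efficient recovery as unknown. Non-rigorous calculations [6], [7] place the information-theoretic limit at the counting bound. When the supports of both factors are prescribed, best approximation is NP-hard [8].

One can also discard the pattern and use a provable dictionary learning algorithm. Those in [9], [10] require incoherence and sparsity at most about $\sqrt m$. The methods of [11]–[13] allow nearly linear sparsity, or a small constant fraction of $m$, with polynomially many samples. Overcomplete independent component analysis [14] allows denser independent coefficients, with a sample size polynomial in the dimension, a condition number and the inverse accuracy. To our knowledge, no efficient method was known to recover an overcomplete dictionary exactly from nearly linearly many samples at linear sparsity, even with the pattern given.

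This paper gives two global solutions of the overcomplete update problem.

- For the Bernoulli–Gaussian model of [1], a recursive least squares algorithm recovers the dictionary exactly at every average sparsity up to $m-1$ (Theorem 1). For a Gaussian dictionary and sparsity at most $(1-\epsilon)m$, it needs $O(l\log^3l)$ samples, while order $l$ are necessary.
- For any dictionary and any pattern, one of the necessary conditions of [1] becomes sufficient for efficient recovery once it holds with enough redundancy (Theorem 2). Thus, with random coefficients, every identifiable update problem is tractable after a polynomial increase in the number of samples (Corollary 2).

Several ingredients are borrowed. Recursive instrumental-variable estimators and their quadratic Lyapunov function are classical [15]. Recursive least squares was applied to dictionaries in [16], and reweighted covariances are used for initialisation in [10], [13]. The second algorithm uses a penalised form of the sparse Bayesian learning objective [17], with a full covariance for each atom as in [18]. Xin and Wipf [19] showed that a related objective has no spurious minima in a rank-one case, and [20] studies its landscape for repeated samples from one nonsingular covariance. In our setting, each covariance is typically singular and observed only once.

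Section II states the problem. Section III treats exact recovery in the random model, and Section IV treats arbitrary patterns and noise. Section V concludes. The two theorems are proved in the Appendix.

### A. Notation

The columns of $D$ are $d_i$, and $D_S$ is the submatrix indexed by $S\subseteq[l]$. The orthogonal projector onto $\operatorname{range}(D_S)^\perp$ is $\Pi_S$. The pattern $\Omega$ assigns a support $S_j$ to sample $j$, and $\Omega_i=\{j:i\in S_j\}$. We write $\|\cdot\|$ for the Euclidean or spectral norm, $A^\dagger$ for the pseudo-inverse, and $\sigma_{\min}(A)=\min_{\|x\|=1}\|Ax\|$. Logarithms are natural, and $l\ge m\ge2$. Running times count real arithmetic operations and symmetric eigendecompositions.

## II. Dictionary Update: The Background

Given $Y=DX$ and $\Omega$, the task is to find $D'$ and $X'$ such that
$$Y=D'X',\qquad X'_{ij}=0\ \text{ whenever } i\notin S_j. \tag{1}$$
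As in [1], the solution is *unique* if every solution is obtained from $(D,X)$ by rescaling the atoms. The following parameter count is standard [5]–[7].

**Proposition 1.** *If $\sum_{j:S_j\ne\emptyset}(m-|S_j|)_+<l(m-1)$, then for almost every $(D,X)$ with pattern $\Omega$ the solution is not unique.*

*Proof.* Rescale so that the first row of $D$ consists of ones, and consider the samples with $0<|S_j|<m$. The polynomial map from the dictionary and their coefficients to these samples has a domain of larger dimension than its target. Its rank is locally constant almost everywhere, so almost every point lies on a curve within its fibre. The dictionary varies along this curve, because these $D_{S_j}$ are injective. Samples with $|S_j|\ge m$ can be represented in every nearby dictionary. ∎

## III. Exact Dictionary Recovery

In this section $X_{ij}=\xi_{ij}g_{ij}$, where the $\xi_{ij}\sim\mathrm{Bernoulli}(\theta)$ and $g_{ij}\sim\mathcal N(0,1)$ are all independent and $1/l\le\theta<1$. The dictionary is fixed, with $\frac12\le\|d_i\|\le1$. For a random support $S$ and $2\le r\le m$, put
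$$n_r=\frac{l(r-1)}{\mathbb E\big[(r-|S|)_+\mathbf 1_{S\ne\emptyset}\big]}\ \ge\ l .$$
By Proposition 1 and Markov's inequality, for almost every $D$, the probability that $n$ samples give a unique solution is at most $n/n_m$. We call $n_m$ the *counting bound*.

**Definition 1.** For $\kappa\ge1$, the dictionary is *$(r,\kappa)$-regular* if, for every $i$, at least half of the $r$-element sets $T\ni i$ satisfy $\sigma_{\min}(D_T)\ge1/\kappa$.

Every dictionary in general position is $(m,\kappa)$-regular for some $\kappa$, however coherent its atoms are.

### A. Recursive Least Squares Solver

The solver is given $\theta$, $\kappa$, a number $\nu\ge\theta\|D\|^2$, and three batches of $n$ samples with their supports. Set
$$b=6\nu+5\log n,\qquad \gamma=\frac{1-\theta}{3600\,b}.$$

*Stage 1 (probes).* From the first batch, compute a unit leading eigenvector $u_i$ of
$$A_i=\frac1{n\theta(1-\theta)}\sum_j(\xi_{ij}-\theta)\,y_jy_j^T .$$
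Initialise $\hat d_i=u_i$ and $V_i=I-u_iu_i^T$.

*Stage 2 (recursion).* For a nonempty $T\subseteq[l]$, let $N_T$ be an orthonormal basis of $\{\hat d_i:i\in T\}^\perp$, and define
$$\Gamma_T=N_T^T\Big(\sum_{i\in T}V_i\Big)N_T,\qquad P_T=N_T\Gamma_T^{-1}N_T^T .$$
If that orthogonal complement is trivial, set $P_T=0$. For each sample $y$ of the second batch, with support $S$ and indicators $\xi_i$, update all atoms simultaneously by
$$\hat d_i^+=\hat d_i+20\gamma\,\frac{\xi_i-\theta}{1-\theta}\,(u_i^Ty)\,V_iP_{S\cup\{i\}}\,y,\qquad V_i^+=V_i-\gamma\xi_iV_iP_{S\cup\{i\}}V_i. \tag{2}$$

*Stage 3 (refinement).* Keep the samples of the third batch with $S_j\ne\emptyset$ and $\sigma_{\min}(\hat D_{S_j})\ge1/(2\kappa)$. On these samples, apply Gauss–Newton iterations to (1) under the normalisation $u_i^Td_i'=1$. Start from $\hat D$ and the coefficients $\hat D_{S_j}^\dagger y_j$.

The matrix $V_i$ describes an uncertainty ellipsoid for atom $i$. Since $P_S$ annihilates the current estimates, the residual $P_Sy$ is linear in their errors. The factor $\xi_i-\theta$ averages out every atom except the $i$-th. Moreover, $\sum_{i\in S}\operatorname{tr}(V_iP_S)\ge m-|S|$. Each sample therefore lowers the total log-determinant of the ellipsoids, whose dimensions add up to $l(m-1)$, by at least $\gamma(m-|S|)$. This is how the counting bound enters.

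### B. A Sufficient Condition for Exact Recovery

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $D$ be $(r,\kappa)$-regular, let $n\ge3$, and suppose that*
$$n\ \ge\ C\,\frac{n_r}{1-\theta}\,(\nu+\log n)\,\log n\,\log(\kappa n). \tag{3}$$
*Then, with probability $1-O(1/n)$, for every $t\ge0$ the dictionary obtained after $t$ Gauss–Newton iterations is within Frobenius distance $2^{-2^t}$ of the dictionary with columns $d_i/(u_i^Td_i)$. Stages 1 and 2, and each iteration of Stage 3, take $\operatorname{poly}(n)$ time.*

*Proof.* See Appendix A. ∎

### C. Discussion of the Number of Samples

We have $\Pr(S\ne\emptyset)\ge1-1/e$ and $\mathbb E[\,|S|\mid S\ne\emptyset]\le1+\theta(l-1)$. Hence
$$n_r\le\frac{1.6\,l(r-1)}{r-1-\theta(l-1)} \tag{4}$$
whenever the denominator is positive.

*Remark 1.* Three consequences follow.

- One can always take $\nu=\theta l$. So for every dictionary in general position with the stated column norms, and every $1\le\theta l\le m-1$, the sample size and running time are polynomial in $l$ and $\log\kappa$.
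- Suppose that $\|D\|^2=O(l/m)$, that $l/m$ is bounded away from one, and that $\theta l\le m$. Then $\nu$ and $1/(1-\theta)$ are bounded, and (3) with $r=m$ is the counting bound times three logarithms.
- Taking $r=\lceil2\theta l\rceil+1\le m$ gives $n_r\le3.2\,l$. It is then enough that typical sets of about twice the average sparsity are independent.

**Corollary 1 (Gaussian dictionaries).** *Fix $\epsilon>0$. Let $D$ have independent $\mathcal N(0,1/m)$ entries, with $\log l=o(m)$ and $1\le\theta l\le(1-\epsilon)m$. With probability tending to one as $m\to\infty$, the dictionary is recovered exactly, in the sense of Theorem 1, from $O_\epsilon(l\log^3l)$ samples.*

*Proof.* By Gaussian concentration, with probability tending to one, $\frac34D$ has column norms in $[\frac12,1]$ and $\|D\|^2\le9l/m$. For $|T|=m$, we have $\Pr(\sigma_{\min}(D_T)\le\delta)=O(m\delta)$ [21]. Markov's inequality and a union bound over $i$ show that $\frac34D$ is $(m,l^4)$-regular with probability $1-O(l^{-2})$. Apply Theorem 1 and (4) to $\frac34Y$, with $\nu=9$. ∎

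## IV. Dictionary Update with Uncertainty

We now drop all distributional assumptions on the pattern. Fix any dictionary with $0<\|d_i\|\le1$ and any nonempty supports $S_1,\dots,S_n$, where $n\ge lm$. Write $D_j=D_{S_j}$ and $\Pi_j=\Pi_{S_j}$, and let
$$y_j=D_jx_j+w_j .$$
The entries of the $x_j$ are independent, with mean zero, variance one and sub-Gaussian norm at most $K$. They may vanish with positive probability, so the pattern may overestimate the true supports. The noise $W=[w_1,\dots,w_n]$ may depend on everything else.

### A. Separating Patterns

**Definition 2.** The pair $(D,\Omega)$ is *$t$-separating* if, for every $i$ and every set $E$ of at most $t$ samples,
$$\bigcap_{j\in\Omega_i\setminus E}\operatorname{range}D_j=\operatorname{span}(d_i).$$

For an invertible $D$, being $0$-separating is the third necessary condition of [1, Proposition 2]. It remains necessary in general.

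**Proposition 2.** *If the noise-free problem (1) has a unique solution, then $(D,\Omega)$ is $0$-separating.*

*Proof.* Suppose that $v\notin\operatorname{span}(d_i)$ lies in the intersection. Replace $d_i$ by $d_i+\delta v$. Each new range is contained in the old one, and no rank drops for small $\delta$. All ranges are therefore unchanged, which gives a second solution. ∎

For a $t$-separating pair, each sum $\sum_{j\in\Omega_i\setminus E}\Pi_j$ with $|E|\le t$ has kernel $\operatorname{span}(d_i)$. Choose $\chi\ge1$ so that the non-zero eigenvalues of all these sums, of all $D_jD_j^T$ and of all $d_id_i^T$ are at least $\chi^{-2}$.

### B. Covariance Descent

Represent each atom by a matrix $B_i\succ0$. For parameters $\eta>0$ and $\beta\ge8$, put
$$\Phi_j=\sum_{i\in S_j}B_i,\qquad\Sigma_j=\Phi_j+\eta I,\qquad z_j=\Sigma_j^{-1}y_j,$$
and consider
$$L(B)=\sum_j\big(\log\det\Sigma_j+y_j^T\Sigma_j^{-1}y_j\big)+\sum_i\big(\operatorname{tr}B_i-\beta\log\det B_i\big).$$
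Its gradient has the blocks
$$G_i=\sum_{j\in\Omega_i}\big(\Sigma_j^{-1}-z_jz_j^T\big)+I-\beta B_i^{-1}.$$
Define $g(B)^2=\sum_i\|B_i^{1/2}G_iB_i^{1/2}\|_F^2$ and $q(B)=\sum_jy_j^Tz_j$. The algorithm starts at $B_i=I$. While $g>1$, it sets
$$B_i\leftarrow B_i-\frac{\tau}{g}\,B_iG_iB_i,\qquad\tau=\frac1{4q+2\beta}. \tag{5}$$
It returns a leading eigenvector of each $B_i$.

**Proposition 3.** *For $\eta\le1$, iteration (5) stops within $2\Lambda(4\Lambda+2\beta)$ steps, where*
$$\Lambda=nm\log\frac{l+1}{\eta}+\|Y\|_F^2+lm(1+\beta\log\beta).$$

*Proof.* Let $\Delta_i$ be the increment. Then $\sum_i\|B_i^{-1/2}\Delta_iB_i^{-1/2}\|_F^2=\tau^2\le\frac14$. So positivity is preserved, and $\Sigma_j$ changes by a matrix between $-\tau\Sigma_j$ and $\tau\Sigma_j$. For symmetric $F$ with $\|F\|\le\frac12$,
$$(I+F)^{-1}\preceq I-F+2F^2,\qquad \operatorname{tr}F-\|F\|_F^2\le\log\det(I+F)\le\operatorname{tr}F .$$
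Consequently $L(B+\Delta)\le L(B)-\tau g+(2q+\beta)\tau^2\le L(B)-\tau/2$.

Initially $L\le nm\log(l+1)+\|Y\|_F^2+lm$, and always $L\ge q+nm\log\eta-lm\beta\log\beta$. Hence both $q$ and the total decrease of $L$ are at most $\Lambda$. ∎

### C. Global Recovery

**Theorem 2.** *Let $\beta=C_Klm^2\log n$, where $C_K$ is sufficiently large in terms of $K$, and suppose that $(D,\Omega)$ is $4\beta lm$-separating. With probability at least $1-1/n$, the following holds for all $\eta>0$, all noise with $\|W\|_F^2\le\eta$, and all $B$ with $g(B)\le1$. Every leading eigenvector $\hat d_i$ of $B_i$ satisfies*
$$\sin\angle(\hat d_i,d_i)\le12\,\chi^3\sqrt{\beta nl^3m^4\eta}. \tag{6}$$

*Proof.* See Appendix B. ∎

*Remark 2.* The separation hypothesis does not involve $\chi$. Without noise, $\eta$ can be arbitrarily small, so the same samples give any accuracy $\epsilon$ in time polynomial in $n$, $\|Y\|_F$ and $\log(\chi/\epsilon)$.

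**Corollary 2.** *Let the supports be drawn independently from any distribution on nonempty sets, and independently of the coefficient values. Suppose that $n_0$ noise-free samples give a unique solution of (1) with probability at least $\frac12$. If $n\ge lm$ and $n\ge C_K'n_0l^2m^3\log n$, then the conclusion of Theorem 2 holds with probability at least $1-2/n$.*

*Proof.* Put $t=4\beta lm$, and form $h=\lfloor n/n_0\rfloor\ge4(t+1)$ disjoint blocks of $n_0$ samples. By Proposition 2, each block is $0$-separating with probability at least $\frac12$. By Hoeffding's inequality, more than $t$ blocks are $0$-separating, except with probability $e^{-h/8}\le1/n$. Deleting $t$ samples leaves one of these blocks intact. ∎

## V. Conclusion

With random coefficients, exact dictionary update is tractable without an invertible dictionary. In the Bernoulli–Gaussian model, it can be carried out within logarithmic factors of the counting bound for a broad class of overcomplete frames. For general support distributions, it can be carried out with polynomial overhead whenever the dictionary is identifiable.

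The algorithms have not been tested numerically, and their constants are not optimised. It remains open whether the factor $\nu$ and the logarithms in (3) can be removed, and whether patterns that omit active atoms can be tolerated.

## Appendix

### A. Proof of Theorem 1

Below, $c$ and the implied constants are absolute and independent of $C$, and $c$ may change between lines. By (3), $n\ge Cn_r\ge Cl$. Set
$$p=\frac1{\log(\kappa n)}\in(0,1),\qquad\phi(A)=\operatorname{tr}A^p,\qquad\omega=n^{-3/p}\le(\kappa n)^{-3}.$$
Since $(\kappa n)^p=e$, multiplying $A$ by a fixed power of $\kappa n$ changes $\phi(A)$ only by a constant factor. We use the following standard facts about positive semidefinite matrices [22, Chapters IV and V].

- **(F1)** The function $\phi$ is monotone, subadditive and concave. In particular, $\phi(A+\Delta)\le\phi(A)+p\operatorname{tr}(A^{p-1}\Delta)$ for $A\succ0$.
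- **(F2)** If $\|J\|\le1$, then $\phi(JAJ^T)\le\phi(A)$, $(JAJ^T)^p\succeq JA^pJ^T$ and $(JAJ^T)^{1+p}\preceq JA^{1+p}J^T$.

**Lemma 1.** *With probability at least $1-1/n$, we have $(u_i^Td_i)^2\ge\|d_i\|^2/2$ for every $i$.*

*Proof.* The matrix $A_i$ is an average of $n$ independent copies of $Z=\frac{\xi_i-\theta}{\theta(1-\theta)}yy^T$, and $\mathbb EZ=d_id_i^T$. Put $h=2\log n$. After symmetrisation, the matrix Rosenthal inequality [23, Theorem A.1] gives
$$\big(\mathbb E\|A_i-\mathbb EZ\|^h\big)^{1/h}=O\Big(\sqrt{h\|\mathbb EZ^2\|/n}+h\,n^{1/h-1}(\mathbb E\|Z\|^h)^{1/h}\Big). \tag{7}$$
Gaussian moments give $\mathbb E[\|y\|^2yy^T\mid S]\preceq3|S|D_SD_S^T$. Also $\mathbb E[\,|S|D_SD_S^T\mid\xi_i]\preceq(\theta l+2)(\nu+1)I$. Hence $\|\mathbb EZ^2\|\le9l(\nu+1)/(1-\theta)$.

Given $S$, the $L^h$ norm of $\|y\|^2$ is $O(h|S|)$. The $L^h$ norm of $|S|$ is $O(\theta l+h)=O(h\theta l)$. Hence $(\mathbb E\|Z\|^h)^{1/h}=O(h^2l/(1-\theta))$.

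By (3), the quantity in (7) is at most $1/(16e)$. Markov's inequality then gives $\|A_i-d_id_i^T\|\le1/16$, except with probability $n^{-2}$. In that event $(u_i^Td_i)^2\ge\|d_i\|^2-\frac18\ge\|d_i\|^2/2$. Take a union bound over $i$. ∎

Condition on such probes, and define
$$a_i=u_i^Td_i,\qquad\bar d_i=d_i/a_i,\qquad e_i=\hat d_i-\bar d_i,\qquad\Psi=\sum_ie_i^TV_i^\dagger e_i .$$
Then $\frac18\le a_i^2\le1$ and $\|\bar d_i\|^2\le2$. Initially $\Psi\le l$.

Recursion (2) preserves the properties $u_i^T\hat d_i=1$, $0\preceq V_i\preceq I$ and $\operatorname{range}V_i=u_i^\perp$. Indeed, while they hold, no non-zero vector orthogonal to $\hat d_i$ lies in $\ker V_i$, so $\Gamma_T$ is invertible. Moreover, for $i\in T$,
$$P_T\Big(\sum_{i'\in T}V_{i'}\Big)P_T=P_T,\qquad V_i^{1/2}P_TV_i^{1/2}\preceq I,\qquad P_Td_i=-a_iP_Te_i. \tag{8}$$
The middle relation and $\gamma\le\frac12$ give $\frac12V_i\preceq V_i^+\preceq V_i$, and the increment of $\hat d_i$ lies in $u_i^\perp$. In particular $e_i\in u_i^\perp$ throughout.

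**Lemma 2.** *With probability $1-O(1/n)$, we have $\Psi\le n^2$ throughout Stage 2.*

*Proof.* Fix the current state and take expectations over the next sample. Put $\delta_i=\hat d_i^+-\hat d_i$ and $\mathcal E=\sum_{i\in S}e_i^TP_Se_i$. By (8), $v^TP_Sv\le v^TV_i^\dagger v$ for $i\in S$ and $v\in u_i^\perp$. Thus $\mathcal E\le\Psi$.

For $0\preceq F\preceq I$, we have $(I-\gamma F)^{-1}\preceq I+2\gamma F$. So for $v\in u_i^\perp$,
$$v^T(V_i^+)^\dagger v\le v^TV_i^\dagger v+2\gamma\xi_i\,v^TP_{S\cup\{i\}}v .$$
Taking $v=e_i+\delta_i$ and summing gives
$$\Psi^+\le\Psi+4\gamma\mathcal E+2\sum_ie_i^TV_i^\dagger\delta_i+3\sum_i\delta_i^TV_i^\dagger\delta_i. \tag{9}$$

The set $S\cup\{i\}$ is independent of $\xi_i$, and $\theta\,\mathbb Ef(S\cup\{i\})=\mathbb E[\xi_if(S)]$ for every $f$. Furthermore,
$$\mathbb E\Big[\frac{\xi_i-\theta}{1-\theta}\,yy^T\,\Big|\,S\cup\{i\}\Big]=\theta d_id_i^T .$$
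With (8), these identities give
$$2\,\mathbb E\sum_ie_i^TV_i^\dagger\delta_i=-40\gamma\,\mathbb E\sum_{i\in S}a_i^2e_i^TP_Se_i\le-5\gamma\,\mathbb E\mathcal E. \tag{10}$$

For the last term of (9), let $T=S\cup\{i\}$. For every $Q\succeq0$ that is fixed given $S$, Gaussian moments give
$$\mathbb E\big[(u_i^Ty)^2y^TQy\mid S\big]\le3\|D_T^Tu_i\|^2\operatorname{tr}(QD_TD_T^T).$$
Take $Q=P_TV_iP_T$, and note that $\mathbb E(\xi_i-\theta)^2/(1-\theta)^2=\theta/(1-\theta)$. With $\rho=\max_i\|D_S^Tu_i\|^2$, we obtain
$$3\,\mathbb E\sum_i\delta_i^TV_i^\dagger\delta_i\le\frac{3600\gamma^2}{1-\theta}\,\mathbb E\Big[\rho\sum_{i\in S}\operatorname{tr}(P_SV_iP_SD_SD_S^T)\Big]\le\frac\gamma b\,\mathbb E[\rho\mathcal E], \tag{11}$$
where the last step uses (8).

Each $\|D_S^Tu_i\|^2$ is a sum of independent variables in $[0,1]$, with mean at most $\nu\le b/6$. The Chernoff bound gives $\Pr(\rho>b)\le l2^{-b}\le ln^{-3}$. Since $\rho\le l$, the right side of (11) is at most $\gamma\,\mathbb E\mathcal E+\Psi/n$.

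Combining (9)–(11) gives $\mathbb E\Psi^+\le(1+1/n)\Psi$. The maximal inequality for nonnegative supermartingales bounds the failure probability by $el/n^2$. ∎

Lemma 2 confines the errors to the ellipsoids. We next show that every axis of every ellipsoid shrinks. Call $S$ *good* if it is nonempty and $\sigma_{\min}(D_S)\ge1/\kappa$.

**Lemma 3.** *For any fixed matrices $V_i\succeq0$ with $V_iu_i=0$,*
$$\mathbb E\Big[\mathbf 1_{S\text{ good}}\max_{i\in S}\phi(\Pi_SV_i\Pi_S)\Big]\ge\frac c{n_r}\sum_i\phi(V_i).$$

*Proof.* Condition on $|S|=s$, where $1\le s<r$. We may generate $S$ by choosing a uniform $i\in[l]$, then a uniform $r$-set $T\ni i$, and then a uniform $s$-set with $i\in S\subset T$. Given $i$, with probability at least $\frac12$ we have $\sigma_{\min}(D_T)\ge1/\kappa$, and then $S$ is good. Fix such $i$ and $T$.

Complete $D_T$ to a square matrix with an orthonormal basis of $\operatorname{range}(D_T)^\perp$. Let $F$ be the inverse of this matrix, with the row indexed by $i$ deleted. Then $\|F\|\le\kappa$. Let $R$ be the set of rows of $F$ not indexed by $S$, so that $F_{R,:}=F_{R,:}\Pi_S$. By (F2),
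$$\kappa^{2p}\phi(\Pi_SV_i\Pi_S)\ge\phi(F_{R,:}V_iF_{R,:}^T)\ge\sum_{a\in R}\big[(FV_iF^T)^p\big]_{aa}.$$
Every row belongs to $R$ with probability at least $(r-s)/(r-1)$. The mean of the right side is therefore at least $\frac{r-s}{r-1}\phi(FV_iF^T)$.

For $v\in u_i^\perp$, write $v=\lambda\bar d_i+v'$, where $v'$ is the combination of the other basis vectors with coefficients $Fv$. Then $v=(I-\bar d_iu_i^T)v'$, so $\|v\|\le3\sqrt m\,\|Fv\|$. It follows that
$$\phi(FV_iF^T)=\phi(V_i^{1/2}F^TFV_i^{1/2})\ge(9m)^{-p}\phi(V_i).$$
Averaging over $T$, $i$ and $s$ proves the lemma. ∎

**Lemma 4.** *With probability $1-O(1/n)$, Stage 2 ends with $\|\hat D-\bar D\|_F\le n\omega^5$.*

*Proof.* Put $\Xi=\sum_i\phi(V_i)$. It is initially at most $lm$, and it never increases. For $S\ne\emptyset$, apply (F1) on each $u_i^\perp$. Then apply (F2) with $J=|S|^{-1/2}[N_S^T,\dots,N_S^T]$ and $A=\operatorname{diag}(V_i)_{i\in S}$. This gives
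$$\Xi-\Xi^+\ge p\gamma\operatorname{tr}\Big(\Gamma_S^{-1}\sum_{i\in S}N_S^TV_i^{1+p}N_S\Big)\ge p\gamma\,l^{-p}\phi(\Gamma_S). \tag{12}$$

Suppose that $\Psi\le n^2$ and that $S$ is good. For $i\in S$, we have $e_ie_i^T\preceq n^2V_i$ and $N_S^Td_i=-a_iN_S^Te_i$. Hence
$$N_S^T(I-\Pi_S)N_S\preceq\kappa^2N_S^TD_SD_S^TN_S\preceq\kappa^2n^2\Gamma_S .$$
Fix $i\in S$ and put $H=\Pi_SV_i\Pi_S+I-\Pi_S$. Since $V_i\preceq I$, we have $H\preceq2V_i+3(I-\Pi_S)$. Therefore $N_S^THN_S\preceq5\kappa^2n^2\Gamma_S$.

In decreasing order, the eigenvalues of $H$ are $|S|$ ones, followed by the eigenvalues of $V_i$ compressed to $\operatorname{range}\Pi_S$. The range of $N_S$ has codimension at most $|S|$. Cauchy interlacing thus gives $\phi(N_S^THN_S)\ge\phi(\Pi_SV_i\Pi_S)$, and so $\phi(\Gamma_S)\ge c\,\phi(\Pi_SV_i\Pi_S)$.

By (12) and Lemma 3, $\mathbb E\Xi^+\le(1-cp\gamma/n_r)\Xi$ whenever $\Psi\le n^2$. Let $\mathcal A$ be the event of Lemma 2. Iterating and using (3), we get
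$$\mathbb E[\Xi_{\rm final}\mathbf 1_{\mathcal A}]\le lm\,e^{-cp\gamma n/n_r}\le n^{-31}.$$
So with probability $1-O(1/n)$, both $\mathcal A$ and $\Xi_{\rm final}\le n^{-30}$ hold. Then $\|V_i\|\le\omega^{10}$ for all $i$, and $\sum_i\|e_i\|^2\le n^2\omega^{10}$. ∎

For the third batch, put $\bar X_{ij}=a_iX_{ij}$, so that $Y=\bar D\bar X$. Denote the columns of $\bar X$ by $\bar x_j$. Let $\mathcal T$ be the space of $m\times l$ matrices whose $i$-th column is orthogonal to $u_i$ for every $i$.

**Lemma 5.** *With probability $1-O(1/n)$, every $\Delta\in\mathcal T$ satisfies*
$$\sum_{j:\,S_j\text{ good}}\|\Pi_{S_j}\Delta\bar x_j\|^2\ge\omega\|\Delta\|_F^2 .$$

*Proof.* Define $J_j:\mathcal T\to\mathbb R^m$ by $J_j\Delta=\Pi_{S_j}\Delta\bar x_j/n$ if $S_j$ is good and $\|\bar x_j\|\le n$. Otherwise put $J_j=0$. Then $\|J_j\|\le1$. Let
$$\mathcal V_j=\Big(I+\omega^{-1}\sum_{j'\le j}J_{j'}^TJ_{j'}\Big)^{-1}.$$
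Consider one step from $\mathcal V$ to $\mathcal V^+$, and put $\Gamma=J\mathcal VJ^T$. The Woodbury identity gives $\mathcal V^+=\mathcal V-\mathcal VJ^T(\Gamma+\omega I)^{-1}J\mathcal V$. By (F1) and (F2),
$$\phi(\mathcal V)-\phi(\mathcal V^+)\ge p\operatorname{tr}\big[\Gamma^{1+p}(\Gamma+\omega I)^{-1}\big]\ge\frac p2\big(\phi(\Gamma)-m\omega^p\big). \tag{13}$$

Condition on a good $S$ and fix $i\in S$. Let $\zeta$ be the $i$-th entry of $\bar x$. The event $\{\zeta^2\ge\frac18,\ \|\bar x\|\le n\}$ has probability at least $\frac14$ and is invariant under changing the sign of $\zeta$. On this event, the values $\Gamma_\pm$ corresponding to the two signs satisfy
$$\Gamma_++\Gamma_-\succeq\frac1{4n^2}\,\Pi_S\mathcal V_{ii}\Pi_S,$$
where $\mathcal V_{ii}$ is the $i$-th diagonal block of $\mathcal V$. Subadditivity and symmetry give $\mathbb E[\phi(\Gamma)\mid S]\ge c\,\phi(\Pi_S\mathcal V_{ii}\Pi_S)$.

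By (F2), $\sum_i\phi(\mathcal V_{ii})\ge\phi(\mathcal V)$. Lemma 3 therefore yields $\mathbb E\phi(\Gamma)\ge c\,\phi(\mathcal V)/n_r$. Iterating (13), with $\omega^p=n^{-3}$, gives
$$\mathbb E\phi(\mathcal V_n)\le lm\,e^{-cpn/n_r}+O(mn_rn^{-3})=O(1/n).$$
With probability $1-O(1/n)$, we thus have $\phi(\mathcal V_n)\le\frac12$. Then $\|\mathcal V_n\|\le\frac12$, which means that $\sum_jJ_j^TJ_j\succeq\omega I$. ∎

*Completion of the proof.* Assume the conclusions of Lemmas 4 and 5. Assume also that $\|\bar X\|_F\le n^2$, which fails with probability at most $n^{-2}$. Since $\|\hat D-\bar D\|\le1/(4\kappa)$ and $|a_i|\le1$, Stage 3 keeps every good sample. Every kept sample has $\sigma_{\min}(\bar D_{S_j})\ge1/(4\kappa)$. From now on, restrict all matrices to the kept samples.

The derivative of $(D',X')\mapsto D'X'$ at $(\bar D,\bar X)$ sends $(\Delta,H)$ to $R=\Delta\bar X+\bar DH$, where $\Delta\in\mathcal T$ and $H$ is supported on the pattern. Applying $\Pi_{S_j}$ to the columns of $R$ and using Lemma 5 gives $\|\Delta\|_F\le\omega^{-1/2}\|R\|_F$. Also $\|H\|_F\le4\kappa(\|R\|_F+n^2\|\Delta\|_F)$. The smallest singular value of the derivative is therefore at least
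$$\sigma=\frac{\sqrt\omega}{9\kappa n^2}.$$

Let $(E_D,E_X)$ be the error of an iterate, and let $\varepsilon$ be its Frobenius norm. Initially $\varepsilon\le(1+2\kappa n^2)n\omega^5\le\sigma/2$. The derivative $\mathcal J$ at the iterate differs from that at the solution by at most $\varepsilon$ in operator norm. By bilinearity, the error after a Gauss–Newton step is exactly $\mathcal J^\dagger(E_DE_X)$. Its norm is at most
$$\frac{\varepsilon^2/2}{\sigma-\varepsilon}\le\frac{\varepsilon^2}{\sigma}.$$
After $t$ steps, the error is at most $\sigma2^{-2^t}$. The running time claims are immediate from the description of the three stages. ∎

### B. Proof of Theorem 2

Define
$$\psi=\sum_id_i^TB_i^{-1}d_i,\qquad M_j=D_j^T\Sigma_j^{-1}D_j,\qquad R_j=D_j^\dagger D_j,\qquad Q_j=\frac{M_j-R_j}{1+\psi}.$$
Here $R_j$ is an orthogonal projector of rank $k_j=\operatorname{rank}D_j$. Since $d_id_i^T\preceq\psi B_i$,
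$$D_jD_j^T\preceq\psi\,\Phi_j. \tag{14}$$
Hence $0\preceq M_j\preceq\psi I$ and $\|Q_j\|\le1$.

**Lemma 6.** *With probability at least $1-1/n$, simultaneously for all $B$ and $\eta$,*
$$Z:=\sum_j\Big(\operatorname{tr}Q_j-x_j^TQ_jx_j-\tfrac12\|Q_jx_j\|^2\Big)\le\beta/4 .$$

*Proof.* First fix $B$ and $\eta$. Let $Q=\operatorname{diag}(Q_j)$, put $A=Q+\frac12Q^2$, and let $x$ be the concatenation of the $x_j$. Then $Z=\operatorname{tr}A-x^TAx-\frac12\|Q\|_F^2$. The Hanson–Wright inequality [24] states that, with probability at least $1-2e^{-u}$,
$$|x^TAx-\operatorname{tr}A|=O_K\big(\|A\|_F\sqrt u+\|A\|u\big).$$
Since $\|A\|_F\le\frac32\|Q\|_F$ and $\|A\|\le\frac32$, this gives $Z\le O_K(u)$.

To make the bound uniform, we use Warren's bound in the form of [25]. It states that $s\ge v$ real polynomials of degree at most $d$ in $v$ variables realise at most $(8eds/v)^v$ sign vectors in $\{-,0,+\}^s$.

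Every entry of every $Q_j$ is a rational function of $(B,\eta)$, which comprise $v\le lm^2$ variables. It has the positive denominator $(1+\psi)\det\Sigma_j\prod_i\det B_i$, and its numerator and denominator have degree at most $2n$. Compare each entry with every multiple of $n^{-6}$ in $[-1,1]$. These at most $3n^9$ comparisons divide the parameters into $\exp(O(lm^2\log n))$ classes. This count does not depend on $D$.

Apply the first paragraph to one representative of each class, with $u$ a sufficiently large multiple of $lm^2\log n$. The total failure probability is at most $n^{-2}$. Within a class, the matrices $Q_j$ differ by at most $ln^{-6}\le n^{-5}$, both in norm and in trace. By Markov's inequality, $\|x\|^2\le n^4$ except with probability $n^{-2}$. In that event $Z$ varies by at most $2$ within each class. ∎

Assume the conclusion of Lemma 6. Assume also that $nm\chi^2\eta\le1$, since otherwise (6) is trivial.

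*Step 1: test the gradient against the truth.* Direct calculation gives
$$\sum_i\operatorname{tr}\big[G_i(B_i-d_id_i^T)\big]=\sum_jT_j+\sum_i\big(\operatorname{tr}B_i-\|d_i\|^2\big)+\beta(\psi-lm), \tag{15}$$
where
$$T_j=\operatorname{tr}(\Sigma_j^{-1}\Phi_j)-\operatorname{tr}M_j+\|D_j^Tz_j\|^2-z_j^T\Phi_jz_j .$$
Since $g(B)\le1$, we have $\pm G_i\preceq B_i^{-1}$. The left side of (15) is therefore at most $lm+\psi\le\frac\beta4(lm+\psi)$.

To bound $T_j$, drop the index $j$. We have $z^T\Phi z\le y^T\Sigma^{-1}y$. Expanding $y=Dx+w$ gives
$$\|D^Tz\|^2-y^T\Sigma^{-1}y=\|(M-R)x+D^T\Sigma^{-1}w\|^2+x^T(M-R)x-w^T\Sigma^{-1}w .$$
The squared norm on the right is at least
$$\frac1{1+\psi}\Big(\tfrac12\|(M-R)x\|^2-\|D^T\Sigma^{-1}w\|^2\Big).$$
By (14), $\|D^T\Sigma^{-1}w\|^2\le\psi\|w\|^2/\eta$. Summing over $j$ and using $\|W\|_F^2\le\eta$, we obtain
$$\sum_jT_j\ge\sum_j\big(\operatorname{tr}(\Sigma_j^{-1}\Phi_j)-k_j\big)-(1+\psi)Z-2 .$$
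Insert this and Lemma 6 into (15). The result is
$$\sum_j\big(\operatorname{tr}(\Sigma_j^{-1}\Phi_j)-k_j\big)+\sum_i\operatorname{tr}B_i+\frac\beta2\psi\ \le\ \frac54\beta lm+\frac\beta4+l+2\ \le\ 2\beta lm. \tag{16}$$

*Step 2: few samples have excess rank.* Let $E$ be the set of $j$ for which $\Phi_j$ has more than $k_j$ eigenvalues exceeding $\eta$. By (14), the largest $k_j$ eigenvalues of $\Phi_j$ are at least $1/(\chi^2\psi)$. An eigenvalue $\lambda$ contributes $\lambda/(\lambda+\eta)$ to $\operatorname{tr}(\Sigma_j^{-1}\Phi_j)$. Hence
$$\operatorname{tr}(\Sigma_j^{-1}\Phi_j)-k_j\ge\tfrac12\mathbf 1_{j\in E}-m\chi^2\eta\psi .$$
Now (16) gives $\frac12|E|+\sum_i\operatorname{tr}B_i+\frac\beta4\psi\le2\beta lm$. In particular,
$$|E|\le4\beta lm,\qquad\sum_i\operatorname{tr}B_i\le2\beta lm,\qquad\psi\le8lm. \tag{17}$$

*Step 3: identify the atoms.* For $j\notin E$, let $U_j$ be the projector onto a leading $k_j$-dimensional eigenspace of $\Phi_j$. By (14), $I-\Pi_j\preceq\chi^2\psi\,\Phi_j$. The projectors $U_j$ and $I-\Pi_j$ have equal rank, so
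$$\|\Pi_jU_j\|^2=\|(I-\Pi_j)(I-U_j)\|^2\le\chi^2\psi\eta .$$
Together with (17), this yields
$$\|\Pi_j\Phi_j\Pi_j\|\le\eta+\|\Phi_j\|\chi^2\psi\eta\le17\beta l^2m^2\chi^2\eta .$$
The pair $(D,\Omega)$ is $4\beta lm$-separating, so $\Pi_{\{i\}}\preceq\chi^2\sum_{j\in\Omega_i\setminus E}\Pi_j$. Also $B_i\preceq\Phi_j$ for $j\in\Omega_i$. Therefore
$$\|B_i\|\sin^2\angle(\hat d_i,d_i)\le\operatorname{tr}(\Pi_{\{i\}}B_i)\le17\beta nl^2m^3\chi^4\eta .$$
Finally, $\|B_i\|\ge\|d_i\|^2/\psi\ge1/(8lm\chi^2)$, and (6) follows. ∎
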